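# BEST RATIONAL APPROXIMATION OF THE SINE AND COSINE ON LONG INTERVALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The length of the longest interval on which real rational functions of type $(l,m)$ can approximate $\sin x$ is determined asymptotically. For any fixed tolerance in $(0,1)$, the least total degree $l+m$ is asymptotically $2\sqrt2$ per wavelength. For comparable $l$ and $m$, and for intervals $[-T,T]$ shorter than the limit by a fixed factor, we find the exact asymptotic error for the sine and cosine, and construct an asymptotically best approximation.

## 1. Introduction

Let $R_{l,m}$ be the set of real rational functions with numerator of degree at most $l$, denominator of degree at most $m$, and no pole in $[-T,T]$. For a continuous function $f$ put

$$E_{l,m}(f,T)=\min_{R\in R_{l,m}}\ \max_{|x|\le T}|f(x)-R(x)|. \tag{1}$$

Har-El and Kaniel [10] proposed a linear programming method for finding the minimizer, and tested it on $\sin x$ with $l=m=4$, $T=1$. Such a method treats one case at a time. It does not say how to choose the degrees, what error to expect, or where to start the iteration. We answer these questions asymptotically for the sine and cosine, allowing $T$ to grow in proportion to the degrees.

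Among entire functions of positive order, the well understood case is the exponential. Braess [3] proved Meinardus' conjecture for a fixed interval. The half-line was treated by Gonchar and Rakhmanov [8] and Aptekarev [1], and growing intervals by Magnus and Meinguet [13]. Jawecki and Singh [11] found the frequency limit for unitary approximations of $e^{i\omega x}$. The results of Levin and Lubinsky [12] require Taylor coefficients that decrease much faster than those of the sine. For the sine and cosine, convergence of Padé approximants follows from Arms and Edrei [2], and polynomials are known to need degree $\pi$ per wavelength [9].

Here we find an explicit limit $T^*(l,m)$. The error is exponentially small when $T$ is below $T^*$ by a fixed factor, and exponentially close to $1$ when $T$ is above it by a fixed factor. It follows that the usual choice $l=m$ costs total degree $4$ per wavelength, which is worse than polynomials, whereas the best choice costs $2\sqrt2$. For comparable degrees, and $T$ below $T^*$ by a fixed factor, we determine (1) with relative error $O(1/(l+m))$. The transition range $T/T^*\to1$ is not treated.

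The limit is obtained by interpolation with prescribed poles, in the manner of Walsh [14]. The exact asymptotics follow the scheme of [8] and [1]: one constructs an interpolant whose error nearly equioscillates, and analyses it by the Riemann–Hilbert method [5], [6], [7] (see also [4]). That scheme presupposes a suitable phase function and contours. Our main task is to produce them for every $T<T^*$.

## 2. The limit and the approximation

For real $l,m\ge0$ denote

$$T^*(l,m)=\inf_{0<\beta\le\pi/2}\frac{l\beta+m(\frac\pi2-\beta)}{\sin\beta}. \tag{2}$$

This function is homogeneous of degree one and nondecreasing in each variable, hence lower semicontinuous. Being an infimum of linear functions, it is therefore continuous. We have $T^*(l,0)=l$, and $T^*(l,m)=\pi l/2$ for $m\ge l$.

THEOREM 1. *For each $\delta\in(0,1)$ there are $c,C>0$ such that the following holds for all integers $l,m\ge0$ and all $T>0$.*

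(i) *If $T^*(l,m)\ge(1+\delta)T$, then $E_{l,m}(f,T)\le Ce^{-cT}$ for every real entire $f$ with $|f(z)|\le e^{|\operatorname{Im}z|}$.*

(ii) *If $T^*(l,m)\le(1-\delta)T$, then $E_{l,m}(f,T)\ge1-Ce^{-cT}$ for $f(x)=\sin(x+x_0)$ and every real $x_0$.*

We turn to the exact error. Let $p,q>0$ and $0\le T<T^*(p,q)$. Denote $\tau=T^2$, $I=[0,\tau]$, and

$$\langle h\rangle=\frac2\pi\int_0^{\pi/2}h(\tau\cos^2\alpha)\,d\alpha .$$

For $a=re^{i\theta}$ in the upper half-plane $\mathbb C^+$, let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $k=\sin(\theta/2)$, and let $k'=\sqrt{1-k^2}$. Denote

$$J(y)=\frac1\pi\int_0^\infty\frac{\sqrt t\,dt}{|t+a|(t+y)},\qquad D(y)=\sqrt y+|y-a|J(y)\quad(y\in I). \tag{3}$$

It will be shown that exactly one $a\in\mathbb C^+$ satisfies

$$\frac{2\sqrt r}{\pi}(2\mathbf E-\mathbf K)=p-q,\qquad \langle D\rangle=p+q. \tag{4}$$

For this $a$ and $T>0$, let $I_-,I_0,I_+$ be the integrals of $|y-a|^{-1}|y(y-\tau)|^{-1/2}$ over $(-\infty,0)$, $(0,\tau)$ and $(\tau,\infty)$. Then set

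$$\Lambda=\frac{\frac\pi2(pI_-+qI_+)-2\mathbf K/\sqrt r}{I_0},\qquad \vartheta(x)=\int_0^x\frac{D(\tau-u^2)}{\sqrt{\tau-u^2}}\,du. \tag{5}$$

The function $\vartheta$ is odd and increasing on $[-T,T]$, and $\vartheta(T)=\pi(p+q)/2$.

THEOREM 2. *Let $f$ be the sine or the cosine, and fix $\delta\in(0,1)$. Let $p-1$ be the largest integer $\le l$ having the parity of $f$, let $q-1$ be the largest even integer $\le m$, and let $\nu=p+q$. As $\nu\to\infty$, uniformly for*

$$\delta\le l/m\le1/\delta,\qquad 0<T\le(1-\delta)T^*(l,m),$$

*we have*

$$E_{l,m}(f,T)=e^{-\Lambda}\bigl(1+O(1/\nu)\bigr). \tag{6}$$

*Moreover, for large $\nu$ there is $R\in R_{p-1,q-1}$ interpolating $f$ at the $\nu$ zeros of $f(\vartheta(x))$, and uniformly on $[-T,T]$,*

$$f(x)-R(x)=(-1)^{(q-1)/2}e^{-\Lambda}f(\vartheta(x))\bigl(1+O(1/\nu)\bigr). \tag{7}$$

Thus an asymptotically best approximation is obtained from the two real equations (4), followed by a single rational interpolation.

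## 3. The resolution limit

Let $\Delta=[-X,X]$, and let $g(z,b)$ be the Green function of its complement in the sphere. For $X'>X$ and $s>0$, let $\Pi$ be the boundary of the rectangle with vertices $\pm X'\pm is$.

PROPOSITION 1. *Let $b_1,\dots,b_n\notin\Delta$ be a list invariant under conjugation, with $\infty$ allowed. Suppose $u=\sum g(\cdot,b_j)\ge1$ on $\Pi$. Let $h$ be real and meromorphic on the closed rectangle, with its poles, counted with multiplicity, among the $b_j$. If $|h|\le\eta e^u$ on $\Pi$, there is a real polynomial $P$ of degree less than $n$ such that*

$$|h-S|\le C\eta\ \text{ on }\Delta,\qquad S(z)=P(z)\Big/\prod_{b_j\ne\infty}(z-b_j).$$

*Here $C$ depends only on $\Delta$ and $\Pi$.*

PROOF. Let $B$ be a real Blaschke product of the complement of $\Delta$ with $|B|=e^{-u}$. Its values on the two sides of $\Delta$ are reciprocal. Hence $Z=(B+B^{-1})/2$ is rational, with poles $b_j$ and with all its $n$ zeros on $\Delta$. Also $|Z|\le1$ on $\Delta$ and $|Z|\ge e^u/3$ on $\Pi$. Let $S/Z$ be the sum of the principal parts of $h/Z$ at those zeros. Then

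$$h(x)-S(x)=\frac{Z(x)}{2\pi i}\int_\Pi\frac{h(z)\,dz}{Z(z)(z-x)},\qquad x\in\Delta,$$

which gives the estimate. ∎

PROPOSITION 2. *Let $\rho$ be positive and continuous on $[-X'',X'']$, where $X''>X'$, and put*

$$v(z)=\frac12\int\bigl[g(z,t+2is)+g(z,t-2is)\bigr]\rho(t)\,dt.$$

*Then $v>0$ on $\Pi$, and uniformly there, as $s\to0$,*

$$v(z)\ge\bigl(\pi\rho(\operatorname{Re}z)-o(1)\bigr)|\operatorname{Im}z|. \tag{8}$$

*For fixed $s$ and $T\to\infty$, there are $T\int\rho+o(T)$ points, in conjugate pairs, whose Green functions have sum $Tv+o(T)$ uniformly on $\Pi$.*

PROOF. Let $z=x+iy$ with $0<y\le s$. The function $g(z,t+2is)$ dominates the Green function of the half-plane, which equals

$$\int_{2s-y}^{2s+y}\frac{\sigma\,d\sigma}{(x-t)^2+\sigma^2}.$$

Now (8) follows because the Poisson kernel is an approximate identity. The last assertion follows by taking Riemann sums. ∎

PROOF OF THEOREM 1. Since $0\le E_{l,m}\le1$, it suffices to prove exponential estimates along a subsequence of any sequence of cases with $T\to\infty$. We approximate $f(Tx)$ on $[-1,1]$.

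Let $g_1$ be the Green function for $X=1$. If $z=\cos(\alpha+it)$ with $0\le\alpha\le\pi$, then $g_1(z,\infty)=|t|$. Hence

$$|\operatorname{Im}z|=\kappa(z)g_1(z,\infty),\qquad \kappa(z)=\sin\alpha\,\frac{\sinh t}{t}. \tag{9}$$

The function $\kappa$ is continuous in the plane, and equals $\sqrt{(1-x^2)_+}$ on the real axis.

(i) Replace $m$ by $\min(l,m)$. If $l>2T+1$, replace $(l,m)$ by $(\lceil2T\rceil,0)$. We may then assume that $(l/T,m/T)\to(\lambda,\mu)$, where $d=\lambda-\mu\ge0$ and $T^*(\lambda,\mu)>1$. Take $X=1$.

Suppose $\mu>0$. Let $\rho_0=\pi^{-1}(1-d/\kappa)_+$, understood as $1/\pi$ if $d=0$. By (2),

$$\int_{-1}^1\rho_0=\frac2\pi\max_{0\le\beta\le\pi/2}(\sin\beta-d\beta)<\mu.$$

Take $\rho=\rho_0+\delta_1$ and $X''=1+\delta_1$, with $\delta_1>0$ so small that $\int\rho<\mu$. For small $s$, (8) and (9) give

$$v+d\,g_1(\cdot,\infty)>|\operatorname{Im}z|\quad\text{on }\Pi.$$

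If $\mu=0$, then $d>1$, and the same inequality holds with $v=0$.

Apply Proposition 1 to $f(Tz)$, using the points of Proposition 2 (none if $\mu=0$) and $l-m$ points at infinity. We may take $\eta=e^{-cT}$, and $S\in R_{l,m}$ for large $T$.

(ii) An approximation with error less than $1$ has at least $2T/\pi-2$ zeros. If $l\le m$, this is impossible for large $T$, since $l\le(1-\delta)2T/\pi$. So let $l>m$. As $l\le T^*(l,m)$, we may again assume $(l/T,m/T)\to(\lambda,\mu)$, now with $T^*(\lambda,\mu)<1$. Put $d=\lambda-\mu$. By (2), some $X\in(0,1)$ satisfies

$$\mu+\frac{2d}\pi\arcsin X<\frac{2X}\pi .$$

Choose $X''\in(X,1)$ and $\rho=\delta_1+d/(\pi\kappa)$, with $\delta_1>0$, so that $\mu+\int\rho<2X/\pi$. For small $s$ we have $v>d\,g_1(\cdot,\infty)$ on $\Pi$.

Let $R$ be the best approximation, so that $|R|\le2$ on $[-1,1]$. List its finite poles as $b_1,\dots,b_m$, completing the list with $\infty$ if necessary. The maximum principle and the inequality $g_1\le g$ give

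$$|R(z)|\le2\exp\Big((l-m)g_1(z,\infty)+\sum_{j=1}^m g(z,b_j)\Big).$$

Add the points of Proposition 2 to the list. Proposition 1 gives $S$ with $|R-S|\le Ce^{-cT}$ on $\Delta$, whose numerator has degree less than $2XT/\pi-2$ for large $T$. If $E_{l,m}<1-Ce^{-cT}$, then $S$ has the sign of $f(Tx)$ wherever $|f(Tx)|=1$ in $\Delta$. It then has at least $2XT/\pi-2$ zeros, a contradiction. ∎

## 4. The phase function

Throughout this section $\tau\ge0$. The roots $\sqrt y$ and $\sqrt{y-\tau}$ are principal, and $J$ is regarded as analytic off $(-\infty,0]$.

The substitution $t=r\tan^2(\alpha/2)$ gives $|t+a|=(t+r)\sqrt{1-k^2\sin^2\alpha}$. Hence, with an integration by parts in the second formula,

$$\int_0^\infty\frac{dt}{\sqrt t\,|t+a|}=\frac{2\mathbf K}{\sqrt r},\qquad d:=\frac1\pi\int_0^\infty\Big(\frac1{\sqrt t}-\frac{\sqrt t}{|t+a|}\Big)dt=\frac{2\sqrt r}\pi(2\mathbf E-\mathbf K). \tag{10}$$

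For $y\ge0$ it follows that

$$\sqrt y-d=\frac1\pi\int_0^\infty\frac{\sqrt t\,(t+y-|t+a|)}{|t+a|(t+y)}\,dt.$$

The triangle inequality gives $\big|t+y-|t+a|\big|<|y-a|$. It also gives $|y-a|+|t+a|-t-y\le2\min(r,|t+a|)$. Therefore

$$0<|y-a|J(y)-|\sqrt y-d|\le\frac2\pi\int_0^\infty\frac{\sqrt t}{t+y}\min\Big(1,\frac r{|t+a|}\Big)dt\le C\sqrt r, \tag{11}$$

with an absolute constant $C$. The integral tends to zero as $y\to\infty$.

Let $\gamma$ be an arc from $\bar a$ to $a$, symmetric about the real axis and meeting it only at a point $y_0>\tau$. Let $s(y)=\sqrt{(y-a)(y-\bar a)}$, with cut $\gamma$ and $s\sim y$ at infinity. Thus $s=-|y-a|$ for real $y<y_0$. A subscript $+$ or $-$ denotes a boundary value from the left or right. We claim that

$$\sqrt y-s(y)J(y)=\frac{s(y)}{\pi i}\int_\gamma\frac{\sqrt t\,dt}{s_+(t)(t-y)}. \tag{12}$$

Indeed, if $\widehat D$ is the right side, then $(\sqrt y-\widehat D)/s$ is analytic across $\gamma$ and is $O(|y|^{-1/2})$ at infinity. Its jump at $y=-t<0$ is $-2i\sqrt t/|t+a|$, so it equals $J$ by Cauchy's formula.

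Thus (12) continues $D$ analytically to the complement of $\gamma$ in the sphere. By (11), $D(\infty)=d$.

PROPOSITION 3. *If $p,q>0$ and $0\le T<T^*(p,q)$, then (4) has a unique solution $a\in\mathbb C^+$. It depends smoothly on $(p,q,\tau)$, including at $\tau=0$.*

PROOF. Fix $\tau$, and regard (4) as defining a map $a\mapsto(p,q)$. We have

$$p-\langle\max(\sqrt y,p-q)\rangle=\frac2\pi\min_{0\le\beta\le\pi/2}\big[p\beta+q(\tfrac\pi2-\beta)-T\sin\beta\big]. \tag{13}$$

The admissible pairs therefore form the open convex set $\mathcal A$ on which (13) is positive. Under (4), the left side of (13) equals $\frac12\langle|y-a|J-|\sqrt y-d|\rangle$. By (11), our map takes $\mathbb C^+$ into $\mathcal A$.

The map is proper. To see this, let $(p,q)$ stay in a compact subset of $\mathcal A$. By (11), $r$ is bounded away from zero. If $r\ge2\tau$, then on $I$

$$D\ge\frac r{2\pi}\int_0^\infty\frac{\sqrt t\,dt}{(t+r)^2}=\frac{\sqrt r}4,$$

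so $r$ is bounded above. Since $d$ is bounded, $\theta$ stays away from $\pi$ by (10). Finally, if $a\to r_0>0$, then $d\to\sqrt{r_0}$ and $J\to1/(\sqrt y+\sqrt{r_0})$, so (13) would tend to zero.

The map is also a local diffeomorphism. Let a dot denote differentiation in a direction $\dot a\ne0$. The function

$$s\dot D=-\tfrac12(s^2)^{\boldsymbol\cdot}J-s^2\dot J$$

is analytic off $\gamma$ by its left side, and off $(-\infty,0]$ by its right side. So it is entire. Its value at $a$ is $\frac12\dot a(a-\bar a)J(a)$, which is nonzero because $\operatorname{Im}J(a)<0$. If $\dot d=0$, this function is bounded, and hence is a nonzero constant $c$. Then $\langle\dot D\rangle=-c\langle|y-a|^{-1}\rangle\ne0$. The differential is therefore injective.

Our map is thus a covering of the simply connected set $\mathcal A$, and so is bijective. Since $D$ is analytic near $I$, smoothness follows from the implicit function theorem. ∎

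From now on $a$ satisfies (4). In $\mathbb C^+\setminus\gamma$ define

$$\Phi(y)=\int_a^y\frac{s(u)J(u)}{2\sqrt u\sqrt{u-\tau}}\,du. \tag{14}$$

Then $\Phi_+=-\Phi_-$ on $\gamma$. Near $a$ we have $\Phi\sim c(y-a)^{3/2}$ with $c\ne0$, so the set $\operatorname{Re}\Phi=0$ divides a neighbourhood of $a$ into three sectors of angle $2\pi/3$. Let $L_0$ be the circular arc $\{re^{i\psi}:\theta\le\psi\le\pi\}$.

PROPOSITION 4. *One can choose $\gamma$, and arcs $L_1,L_2$ in $\mathbb C^+$ from $a$ to points $y_1\in(\tau,y_0)$ and $y_2>y_0$, so that $\gamma,L_0,L_1,L_2$ meet only at $a$ and*

$$\operatorname{Re}\Phi<0\ \text{ on }L_0\setminus\{a\},\qquad \operatorname{Re}\Phi>0\ \text{ on }(L_1\cup L_2)\setminus\{a\}. \tag{15}$$

*The arcs $L_0,L_1,L_2$ leave $a$ in different sectors, and near $a$ the arc $\gamma$ is the common boundary of the last two sectors.*

PROOF. As $\gamma$ is not yet chosen, we cut along $L_0$. In $\Omega=\mathbb C^+\setminus L_0$, let $\tilde s$ be the branch of $\sqrt{(y-a)(y-\bar a)}$ that is positive on $(-r,\infty)$. Define $\Psi$ by (14) with $\tilde s$ in place of $s$. Then

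$$2y\Psi'=\tilde sJ\xi,\qquad \xi=\sqrt y/\sqrt{y-\tau}.$$

Write $\psi=\arg y$. Since $-\psi<\arg J<0$ and $-(\pi-\psi)/2<\arg\xi\le0$, we have

$$-\tfrac12(\pi+\psi)<\arg(J\xi)<0. \tag{16}$$

For $|y|\le r$ we need a better bound. Putting $t=|y|e^u$ in (3) gives

$$\sqrt y\,J(y)=\frac1{2\pi}\int_{-\infty}^\infty\frac{\sqrt t}{\sqrt{t+r^2/t+2r\cos\theta}}\ \frac{du}{\cosh\frac12(u-i\psi)} .$$

The imaginary part of $1/\cosh\frac12(u-i\psi)$ is odd in $u$ and positive for $u>0$. When $|y|\le r$, the other factor is larger at $u>0$ than at $-u$. Hence $\arg J>-\psi/2$, and

$$-\tfrac12\pi<\arg(J\xi)<0\qquad(|y|\le r). \tag{17}$$

*The arc $L_0$.* On its outer side $\tilde s=ie^{i\psi/2}|\tilde s|$, so that

$$d\Psi/d\psi=-\tfrac12|\tilde s|e^{i\psi/2}J\xi .$$

This has negative real part by (16). Thus $\operatorname{Re}\Psi<0$ on that side, except at $a$.

*The arc $L_1$.* If $\theta\le\pi/2$, consider the vertical segment from $\operatorname{Re}a$ to $a$. There $\tilde s>0$, and by (17) the argument of $i\Psi'$ lies in $(-\psi,\pi/2-\psi)$. If $\theta>\pi/2$, consider the segment $y=ta$, $0<t<1$. There $\tilde s^2=r^2(1-t)(1-te^{2i\theta})$, so $0\le\arg\tilde s<\pi/4$, and (17) gives $\operatorname{Re}(y\Psi')>0$. In both cases $\operatorname{Re}\Psi$ increases strictly along the segment, reaching $0$ at $a$.

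If the foot of the segment lies beyond $\tau$, take the segment for $L_1$. Otherwise the foot lies in $I$. For $\tau>0$, $\Psi'$ is imaginary on $I$, so $\operatorname{Re}\Psi$ is a negative constant there. For $\tau=0$, $\operatorname{Re}\Psi\to-\infty$ at $0$. We can therefore follow the segment from $a$ almost to its foot, pass just above $I$, and end at a point $y_1>\tau$, keeping $\operatorname{Re}\Psi<0$.

*The arc $L_2$.* Let $\Omega'$ be the unbounded component of $\Omega\setminus L_1$. Its angle at $a$ exceeds $\pi$, and $\operatorname{Re}\Psi<0$ on both sides of this angle. The angle therefore contains exactly two of the three zero curves, with a positive sector between them. Let $U$ be the component of $\{\operatorname{Re}\Psi>0\}\cap\Omega'$ containing that sector.

Suppose $U$ is bounded. By the maximum principle, $\operatorname{Re}\Psi$ then has a local maximum, relative to the closed half-plane, at a point of $(-\infty,-r)$ or $(y_1,\infty)$. On $(y_1,\infty)$ we have $\Psi'>0$. On $(-\infty,-r)$ we have $\operatorname{Im}\Psi'<0$, so $\operatorname{Re}\Psi$ increases into $\mathbb C^+$. Both cases are impossible, and $U$ is unbounded.

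By (12), $y\Psi'=\frac12\sqrt y+O(1)$ at infinity. On a large semicircle, $\operatorname{Re}\Psi$ is therefore positive for $\psi\le\pi/2$ and decreasing for $\psi\ge\pi/2$. Form $L_2$ by joining $a$ to that semicircle within $U$, and then moving clockwise to the real axis.

Finally draw $\gamma$ between $L_1$ and $L_2$, starting along the zero curve that separates them. Inside the closed curve $\Gamma=\gamma\cup L_0\cup\overline{L_0}$ we have $\Phi=-\Psi$, and outside it $\Phi=\Psi$. Here the bar denotes reflection in the real axis. This gives (15). ∎

With averages taken in $t$, denote

$$G(y)=\tfrac12\langle D(t)\log(y-t)\rangle,\qquad H(y)=\Phi(y)-\sqrt{y-\tau}+G(y). \tag{18}$$

Since $\langle(y-t)^{-1}\rangle=1/(\sqrt y\sqrt{y-\tau})$, formula (12) gives

$$H'(y)=G'(y)-\frac{D(y)}{2\sqrt y\sqrt{y-\tau}}=\frac12\Big\langle\frac{D(t)-D(y)}{y-t}\Big\rangle . \tag{19}$$

Thus $H'$ is analytic off $\gamma$ and real on the real axis. By (4), $H'=q/y+O(y^{-2})$ at infinity.

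PROPOSITION 5. *We have $\operatorname{Im}H=\pi q/2$ on $(-\infty,y_0)$. If $\tau>0$, then $\operatorname{Re}\Phi=\Lambda$ on $I$.*

PROOF. All boundary values are taken from above. The function $\operatorname{Im}H$ is constant on each side of $y_0$, and the left constant exceeds the right one by $\pi q$. On $(\tau,\infty)$ we have $\operatorname{Im}H=\operatorname{Im}\Phi$, and $\Phi$ changes sign at $y_0$. So the constants are $\pi q/2$ and $-\pi q/2$. By (18),

$$\operatorname{Im}\Phi(y)=\sqrt{\tau-y}-\pi p/2\qquad(y<0).$$

On $I$ the derivative $\Phi'$ is imaginary, so $\operatorname{Re}\Phi$ is a constant $\Lambda_1$. The function $\Phi/(s\sqrt y\sqrt{y-\tau})$ is analytic throughout $\mathbb C^+$ and is $O(|y|^{-3/2})$ at infinity. Its integral over the real axis therefore vanishes. Taking imaginary parts and using (10), we obtain

$$2\mathbf K/\sqrt r-\tfrac\pi2pI_-+\Lambda_1I_0-\tfrac\pi2qI_+=0.$$

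Hence $\Lambda_1=\Lambda$. ∎

## 5. Asymptotics of the error

We now prove Theorem 2. Multiplying $(p,q,T)$ by $c$ multiplies $a$ by $c^2$ and $\Lambda$ by $c$, and replaces $\vartheta(x)$ by $c\vartheta(x/c)$. In this section $p,q,\nu$ keep their integer values, but $\tau,a,D,\Phi,G,H,\Lambda,\vartheta$ refer to the normalized triple $(p/\nu,q/\nu,T/\nu)$. Thus $\langle D\rangle=1$, and we approximate $f(\nu x)$ for $x^2\le\tau$.

Since $p\ge l$ and $q\ge m$, the normalized triples lie in a compact set on which Propositions 3 and 4 apply, the case $\tau=0$ included. The inequalities (15) are strict. Near any one triple, the arcs can therefore be kept fixed outside small discs about $a$ and $\bar a$, and varied continuously inside them. A finite covering makes all the following constants uniform.

Let $\varepsilon=0$ for the cosine and $\varepsilon=1$ for the sine. Write $q=2n+1$ and $\nu=2N+\varepsilon$. The function

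$$F(y)=\frac{e^{\nu\sqrt{y-\tau}}+(-1)^\varepsilon e^{-\nu\sqrt{y-\tau}}}{(y-\tau)^{\varepsilon/2}}$$

is entire, and $x^\varepsilon F(\tau-x^2)=2f(\nu x)$. Let $x_1,\dots,x_N$ be the positive zeros of $f(\nu\vartheta(x))$, and denote

$$\omega(y)=\prod_{j=1}^N(y-\tau+x_j^2),\qquad V(y)=(y-\tau)^{-\varepsilon/2}e^{\nu G(y)} .$$

The function $V$ is analytic and zero-free off $I$, and $V\sim y^N$ at infinity.

PROPOSITION 6. *Outside an ellipse with foci $0,\tau$ and any fixed eccentricity, $\omega=V(1+O(e^{-c\nu}))$. For $y=\tau-x^2\in I$,*

$$x^\varepsilon\omega(y)=2e^{\nu(\operatorname{Re}H(y)-\Lambda)}f(\nu\vartheta(x))\bigl(1+O(e^{-c\nu})\bigr). \tag{20}$$

PROOF. Put $y=\tau\cosh^2(u/2)$ and

$$\Theta(u)=\frac12\int_0^uD(\tau\cosh^2(v/2))\,dv .$$

This function is odd, and $\Theta(u+2\pi i)=\Theta(u)+\pi i$. For $x=\sqrt\tau\sin\alpha$ with $|\alpha|\le\pi/2$, we have $\Theta(2i\alpha)=i\vartheta(x)$. Since $D>0$ on $I$, there are fixed $u_0,c_0>0$ such that

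$$\operatorname{Re}\Theta\ge c_0\operatorname{Re}u\qquad(0\le\operatorname{Re}u\le u_0). \tag{21}$$

By (19), $G-\Theta$ has derivative $H'$ with respect to $y$. It therefore continues analytically from $y>\tau$ to the interior of the ellipse $\operatorname{Re}u=u_0$. On $I$ it is real, and equals $\operatorname{Re}G=\operatorname{Re}H-\Lambda$ by Proposition 5. Consider

$$V_1=V\bigl(1+(-1)^\varepsilon e^{-2\nu\Theta}\bigr)=e^{\nu(G-\Theta)}\,\frac{e^{\nu\Theta}+(-1)^\varepsilon e^{-\nu\Theta}}{(\sqrt\tau\sinh(u/2))^\varepsilon}.$$

The last quotient is even and $2\pi i$-periodic in $u$, so $V_1$ is analytic in $y$ inside the ellipse. By (21) its zeros lie on $I$. They are simple, and are exactly the zeros of $\omega$.

Thus $\log(V_1/\omega)$ is analytic inside the ellipse, while $\log(V/\omega)$ is analytic off $I$ and vanishes at infinity. For a suitable branch of the former, their difference is $O(e^{-c\nu})$ in the ring $u_0/2\le\operatorname{Re}u\le u_0$. By Cauchy's formula both are $O(e^{-c\nu})$, respectively inside and outside the ellipse $\operatorname{Re}u=3u_0/4$. This estimate is invariant under scaling of $y$, and so is uniform as $\tau\to0$. Since $u_0$ may be decreased, both assertions follow. ∎

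Orient $\Gamma$ counterclockwise, and denote $w=F/\omega$.

PROPOSITION 7. *For large $\nu$ there are a monic polynomial $Q$ of degree $n$, and a function $\widetilde Q$ analytic off $\Gamma$, such that $\widetilde Q_+-\widetilde Q_-=Qw$ and $\widetilde Q=O(y^{-n-1})$ at infinity. On $I$ we have $Q\ne0$ and*

$$\widetilde Q/Q=(-1)^ne^{-\nu\operatorname{Re}H}\bigl(1+O(1/\nu)\bigr). \tag{22}$$

PROOF. Let $\sigma_3=\operatorname{diag}(1,-1)$, and let $\mathbb 1$ be the identity matrix. As in [7], we obtain $(Q,\widetilde Q)$ as the first row of a matrix $Y$, analytic off $\Gamma$ and locally bounded, with

$$Y_+=Y_-\begin{pmatrix}1&w\\0&1\end{pmatrix},\qquad Y=(\mathbb 1+O(1/y))\,y^{n\sigma_3}\ \text{ at infinity}. \tag{23}$$

We solve (23) by the steepest descent method of Deift and Zhou.

*Normalization.* Since $\nu H'=q/y+O(y^{-2})$, the function $B=e^{\nu H}$ continues to a zero-free analytic function off $\gamma$, with a pole of order $q$ at infinity. By Proposition 5,

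$$B=i^qe^{\nu\operatorname{Re}H}\quad\text{on }(-\infty,y_0). \tag{24}$$

Put $\phi=(y-\operatorname{Re}a+s)/(i\operatorname{Im}a)$. This function is zero-free, has a simple pole at infinity, and satisfies $\phi_+\phi_-=1$ and $\phi(a)=1$. Hence $B/\phi=A_0^2$, where $A_0$ is analytic off $\gamma$ with a pole of order $n$ at infinity.

Let $w_0=\exp(\nu\sqrt{y-\tau}-\nu G)$. By (18), $w_0A_0^2=e^{\nu\Phi}/\phi$ in $\mathbb C^+$. This function takes conjugate values at conjugate points, because $B$ and $\phi$ are both imaginary on the real axis. Thus $(w_0A_{0+}A_{0-})^2=1$ on $\gamma$. Evaluating at $a$ gives $w_0A_{0+}A_{0-}=1$.

Let $L=L_1\cup L_2\cup\overline{L_1}\cup\overline{L_2}$, with both of its arcs oriented from $\bar a$ to $a$. By Proposition 6, $|w|\le3|w_0|$ on $\Gamma$, and $w=w_0(1+O(e^{-c\nu}))$ near the closed lens bounded by $L$. Therefore

$$A=A_0\exp\Big(-\frac{s(y)}{2\pi i}\int_\gamma\frac{\log(w/w_0)(t)}{s_+(t)(t-y)}\,dt\Big)$$

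satisfies $A=A_0(1+O(e^{-c\nu}))$, and $wA_+A_-=1$ on $\gamma$.

Denote $X=wA^2$, and extend $\Phi$ by $\Phi(\bar y)=\overline{\Phi(y)}$. Then $X_+X_-=1$ on $\gamma$. By (15), outside fixed discs about $a$ and $\bar a$,

$$X=O(e^{-c\nu})\ \text{ on }\Gamma\setminus\gamma,\qquad X^{-1}=O(e^{-c\nu})\ \text{ on }L. \tag{25}$$

In each disc $X=\chi^2e^{\nu\Phi}$, where $\chi$ is analytic off $\gamma$, $\chi^{\pm1}$ are uniformly bounded, and $\chi_+\chi_-=1$.

*Opening the lens.* Let $A\sim A_\infty y^n$, and put $U=A_\infty^{\sigma_3}YA^{-\sigma_3}$. Then $U(\infty)=\mathbb 1$, and the jump of $U$ on $\gamma$ is

$$\begin{pmatrix}X_+^{-1}&1\\0&X_-^{-1}\end{pmatrix}=\begin{pmatrix}1&0\\X_-^{-1}&1\end{pmatrix}\begin{pmatrix}0&1\\-1&0\end{pmatrix}\begin{pmatrix}1&0\\X_+^{-1}&1\end{pmatrix}.$$

Let $S=U\left(\begin{smallmatrix}1&0\\ \mp X^{-1}&1\end{smallmatrix}\right)$ in the half of the lens on the $\pm$ side of $\gamma$, and $S=U$ elsewhere. The jumps of $S$ are

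$$\begin{pmatrix}0&1\\-1&0\end{pmatrix}\text{ on }\gamma,\qquad\begin{pmatrix}1&0\\X^{-1}&1\end{pmatrix}\text{ on }L,\qquad\begin{pmatrix}1&X\\0&1\end{pmatrix}\text{ on }\Gamma\setminus\gamma. \tag{26}$$

*Model solutions.* Let $b=((y-a)/(y-\bar a))^{1/4}$, with cut $\gamma$ and $b(\infty)=1$. The matrix

$$M=\frac12\begin{pmatrix}b+b^{-1}&-i(b-b^{-1})\\ i(b-b^{-1})&b+b^{-1}\end{pmatrix}$$

has the first jump in (26), and $M(\infty)=\mathbb 1$. Direct calculation gives $M_{11}\ne0$ and $M_{12}/M_{11}=i/\phi$.

Near $a$, a branch $\zeta$ of $(-3\Phi/4)^{2/3}$ is a conformal coordinate. By Proposition 4 we may adjust the arcs within their sectors so that $\gamma$, $L_0$ and $L_1\cup L_2$ correspond to $\arg\zeta=\pi$, $0$ and $\pm2\pi/3$.

We use the standard Airy solution ([5, Chapter 7], [6, Section 7]). It is a matrix $Z$, bounded in the disc, which has the jumps (26) with $e^{\nu\Phi}$ in place of $X$. On the boundary circle,

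$$Z=Z_0(\mathbb 1+O(1/\nu)),\qquad Z_0=(\nu^{2/3}\zeta)^{-\sigma_3/4}C_0 .$$

Here $C_0$ is a constant invertible matrix, and $Z_0$ has the first jump in (26). Set

$$\widehat M=\bigl(M\chi^{\sigma_3}Z_0^{-1}\bigr)Z\chi^{-\sigma_3}.$$

The factor in parentheses has no jump and is $O(|y-a|^{-1/2})$, so it is analytic. Thus $\widehat M$ has exactly the jumps (26) in the disc, and $\widehat M=(\mathbb 1+O(1/\nu))M$ on the circle. The construction at $\bar a$ is the same, with the orientations reversed. Outside the two discs put $\widehat M=M$.

*Conclusion.* The problem for $S\widehat M^{-1}$ has jumps $\mathbb 1+O(1/\nu)$ on the two circles. Its other jumps are $\mathbb 1+O(e^{-c\nu})$, by (25). For large $\nu$ the associated singular integral equation is solved by a Neumann series, and the solution is $\mathbb 1+O(1/\nu)$ at any fixed distance from the contours [6, Section 7]. Reversing the transformations gives $Y$.

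On $I$ we have $S=U$. Hence $Y_{11}\ne0$ there, and

$$\frac{Y_{12}}{Y_{11}}=\frac{S_{12}}{A^2S_{11}}=\frac{i}{\phi A_0^2}\bigl(1+O(1/\nu)\bigr)=\frac iB\bigl(1+O(1/\nu)\bigr).$$

Together with (24) this is (22). ∎

PROOF OF THEOREM 2. Define $P=QF-\omega\widetilde Q$ inside $\Gamma$, and $P=-\omega\widetilde Q$ outside. The function $P$ has no jump, so it is a polynomial of degree at most $N-n-1$. Hence

$$R(x)=\frac{x^\varepsilon P(\tau-x^2)}{2Q(\tau-x^2)}$$

has degrees at most $p-1$ and $q-1$, and has no pole on the interval. By (20) and (22),

$$f(\nu x)-R(x)=\frac{x^\varepsilon\omega\widetilde Q}{2Q}=(-1)^ne^{-\nu\Lambda}f(\nu\vartheta(x))\bigl(1+O(1/\nu)\bigr).$$

Thus $R$ interpolates real values at $\nu$ real points. So does the function with conjugate coefficients. Their difference has a numerator of degree at most $\nu-2$, so $R$ is real. Undoing the normalization gives (7), and with it the upper bound in (6).

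For the lower bound we use de la Vallée Poussin's argument. The function $f(\nu\vartheta(x))$ takes the values $\pm1$ alternately at $\nu+1$ points. Suppose that $R_1\in R_{l,m}$ has smaller error than $R$ at each of them. Then $R_1-R$ is not identically zero, and has at least $\nu$ zeros. But $l\le p$ and $m\le q$, so its numerator has degree at most $\nu-1$. This contradiction proves (6). ∎

## 6. Application

The first consequence concerns the choice of degrees.

COROLLARY 1. *Fix $\eta\in(0,1)$. The least value of $l+m$ for which $\sin x$ can be approximated within $\eta$ on a given interval of length $2\pi W$ is*

$$(2\sqrt2+o(1))\,W\qquad(W\to\infty),$$

*and the minimizing types satisfy $m/l\to(4-\pi)/(4+\pi)$. Under the restriction $m=0$ the constant $2\sqrt2$ becomes $\pi$. Under the restriction $m=l$ it becomes $4$.*

PROOF. Taking $\beta=\pi/4$ in (2) gives $T^*(l,m)\le T_1$, where $T_1=\pi(l+m)/(2\sqrt2)$. The function $l\beta+m(\frac\pi2-\beta)-T_1\sin\beta$ is convex and vanishes at $\pi/4$. So equality holds exactly when its derivative vanishes there, that is, when $l-m=\frac\pi4(l+m)$. Apply Theorem 1 with $T=\pi W$ and $\delta$ arbitrarily small, using the continuity and homogeneity of $T^*$. The restricted cases follow from $T^*(l,0)=l$ and $T^*(l,l)=\pi l/2$. ∎

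The second consequence is the analogue of Meinardus' formula.

COROLLARY 2. *In Theorem 2 let $T$ be fixed, and determine $k$ by $\mathbf E/\mathbf K=p/\nu$. Then*

$$E_{l,m}(f,T)\sim k^q\,k'^{\,p}\Big(\frac{e\mathbf KT}{\pi\nu}\Big)^{\nu}. \tag{27}$$

*In particular, let $k_0=0.9089\ldots$ be the root of $\mathbf K=2\mathbf E$, and let $\mathbf K_0=2.3210\ldots$ be the corresponding integral. Then*

$$E_{n,n}(\sin,T)\sim c_n\,(k_0k_0')^n\Big(\frac{e\mathbf K_0T}{\pi(2n+1)}\Big)^{2n+1}, \tag{28}$$

*where $c_n=k_0$ for even $n$ and $c_n=k_0'$ for odd $n$.*

PROOF. Use the normalization of Section 5, so that $\tau=T^2/\nu^2$. At $\tau=0$, equations (4) and (10) give $2\mathbf K\sqrt r=\pi$ and $\mathbf E/\mathbf K=p/\nu$. By Proposition 3, $a$ differs from this solution by $O(\tau)$. Up to errors $O(\tau\log(1/\tau))$, the integrals in (5) satisfy

$$rI_-=\log\frac{4r}{\tau k'^2},\qquad rI_+=\log\frac{4r}{\tau k^2},$$

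while $rI_0=\pi+O(\tau)$. Therefore

$$\nu\Lambda=p\log\frac{\pi\nu}{\mathbf KTk'}+q\log\frac{\pi\nu}{\mathbf KTk}-\nu+O\Big(\frac{\log\nu}\nu\Big),$$

which gives (27).

The logarithmic derivative of $k^qk'^p\mathbf K^\nu$ with respect to $k$ is $(\nu\mathbf E/\mathbf K-p)/(kk'^2)$, which vanishes at our $k$. For $l=m$ we have $k-k_0=O(1/\nu)$. Replacing $k$ by $k_0$ therefore changes (27) by a factor $1+O(1/\nu)$, and (28) follows. ∎

The modulus $k_0$ is the one that governs the approximation of $e^{-x}$ on the half-line, where the rate is $\exp(-\pi\mathbf K(k_0')/\mathbf K(k_0))=1/9.289\ldots$ (see [8], [13]).

EXAMPLE. Take $f(x)=\sin x$, $T=1$ and $l=m=4$, so that $p=4$ and $q=5$. The table compares (28), and the positive interior extrema of $\sin\vartheta(x)$, with the values reported in [10] for the eighth approximation. The agreement is already close at this low degree.

| | Asymptotic formulas | Computed in [10] |
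|---|---|---|
| Error | $2.57\times10^{-8}$ | $2.44\times10^{-8}$ |
| First extremum | 0.1719 | 0.1718 |
| Second extremum | 0.4961 | 0.4959 |
| Third extremum | 0.7627 | 0.7625 |
| Fourth extremum | 0.9385 | 0.9385 |
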